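\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true, allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\ov}[1]{\overline{#1}}

\title{A Simple 4-approximation Algorithm for the\\ Metric Traveling Tournament Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the Traveling Tournament Problem (TTP-$k$), $n$ teams must play a double round-robin with as little total travel as possible, and no team may play more than $k$ home games or $k$ away games in a row. For metric distances, even $n\geq 4$ and $k\geq 2$, Zhao and Xiao (arXiv:2309.01902) obtained an approximation ratio of $5$, and of $4$ when $k\geq n/2$. We give a simpler proof of their theorem. We cut a single round-robin into blocks of at most $k$ rounds and play each block twice in succession, the second time with the venues exchanged. Under the same assumptions, the proof gives the better ratios $4$ for every $k\geq 2$ and $7/2$ for $k\geq n/2$.
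\end{abstract}

\section{Introduction}
The traveling tournament problem, formulated by Easton, Nemhauser and Trick~\cite{easton}, is a central problem of sports scheduling. An even number $n\geq 4$ of teams play for $2(n-1)$ days. Every team has one game per day and visits every other team exactly once. The task is to minimize the total distance traveled, subject to the following rules.

\medskip
\noindent\textbf{Traveling Tournament Problem (TTP-$k$)}
\begin{itemize}
\item \emph{No-repeat}: The two games between a pair of teams are not on adjacent days.
\item \emph{Direct-traveling}: Each team starts at home, goes straight from each venue to the next, and finishes at home.
\item \emph{Bounded-by-$k$}: No team has $k+1$ home games in a row or $k+1$ away games in a row.
\end{itemize}
Throughout, $k\geq 2$ is part of the input (no schedule exists for $k=1$). The distances are \emph{metric}: they are nonnegative and symmetric, and they obey the triangle inequality.

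Good ratios are known for particular values of $k$. They include $1+O(1/n)$ for $k=2$ (see~\cite{imahori2}), $1.598+\varepsilon$ for $k=3$ and $1.7+\varepsilon$ for $k=4$~\cite{zxx}, $(5k-7)/(2k)+O(k/n)$ for $k>5$~\cite{yamaguchi}, and $2.75$ for $k=n-1$~\cite{imm}. Westphal and Noparlik~\cite{wn} claimed a ratio of $5.875$ for all $k\geq 4$ and $n\geq 6$. Zhao and Xiao~\cite{zx} corrected that construction and its analysis, and proved a ratio of $5$ for all $k\geq 2$ and of $4$ for $k\geq n/2$. These are the general bounds reported in the recent survey~\cite{survey}, and we know of no other proof of them.

We prove the theorem of Zhao and Xiao by a shorter argument, which also lowers the two ratios to $4$ and $7/2$. Their construction divides the \emph{games of each day} into blocks. This calls for a second averaging parameter, two exceptional reversal rules, a case analysis of the home/away pattern of one team, seven lemmas on the lengths of the games in each position, and separate cost calculations for small and large $k$. We divide the \emph{days} into blocks instead. A block of at most $k$ days followed by its reversed copy satisfies the bounded-by-$k$ rule automatically, and one short lemma makes every team switch between home and away before the next block. A single count then bounds the cost for all $k$. The only special arrangement concerns the last six days when $k=2$. The only result we use without proof is the $3/2$-approximation for the metric traveling salesman problem.

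Most ingredients come from earlier work. We take from Imahori, Matsui and Miyashiro~\cite{imm}, who treat $k=n-1$, the choice of a central team, the circle method along a short cycle, the venues of the games that avoid the central team, and the averaging over the first round. Following a few rounds by their reversed copy is a known device for small $k$. To our recollection it is used with three rounds for $k=3$ in~\cite{fujiwara,mmi}. Four-day blocks of this kind, with all teams switching between blocks, appear for $k=2$ in~\cite{imahori2}. Cutting a tour at a random offset is the tour partitioning idea of Haimovich and Rinnooy Kan~\cite{hr}. Our contribution is to show that the rounds of~\cite{imm} can be joined in blocks of any length at least two (Lemma~\ref{agree}), and to give the resulting analysis.

Section~\ref{sec:alg} presents the algorithm and proves that its output is feasible. Section~\ref{sec:analysis} gives the lower bounds, the cost of the schedule and the approximation ratio. Section~\ref{sec:conclusion} concludes.

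\section{The Algorithm}\label{sec:alg}
We identify each team with its home, a vertex of a complete graph $G$ with edge lengths $d(i,j)$, where $d(i,i)=0$. As in~\cite{zx}, put $s(i)=\sum_j d(i,j)$ and $\Delta=\sum_i s(i)$. The length of a cycle $T$ is $d(T)$, and $T^*$ is a shortest Hamiltonian cycle. Let $N=n-1$, an odd number that is at least $3$.

\subsection{The Algorithm Framework}
The algorithm receives a Hamiltonian cycle $T$ of $G$.

\medskip
\noindent\textbf{Step 1.} Choose a team $h$ with minimum $s(h)$, and call it the \emph{hub}.

\noindent\textbf{Step 2.} Skip $h$ in $T$ to get a cycle $T'$, so that $d(T')\leq d(T)$. Label its teams in cyclic order by the residues $0,1,\dots,N-1$ modulo $N$.

\noindent\textbf{Step 3.} For each $a\in\{0,\dots,N-1\}$, build the schedule CONS($a$) described below. Return the cheapest one.

\subsection{The Construction Algorithm}
\subsubsection{The rounds of the construction}
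For each integer $t$ we define a \emph{round} $\Gamma_t$, a set of games for one day. Team $i\in\mathbb{Z}_N$ is paired with team $t-i$. Since $N$ is odd, exactly one team is paired with itself. This team is the \emph{pivot} of the round, and it plays the hub instead. Any $N$ consecutive rounds form a single round-robin, because distinct $i,j\in\mathbb{Z}_N$ meet when $t\equiv i+j$, and $i$ meets $h$ when $t\equiv 2i \pmod N$.

To assign the venues, define for $i\in\mathbb{Z}_N$
\[
x_i(t)=\sin\frac{\pi(t-2i)}{N}.
\]
Only the sign matters, and it can be read from $(t-2i)\bmod 2N$. We have $x_i(t)=0$ exactly when $i$ is the pivot, and $x_{t-i}(t)=-x_i(t)$. So in each game without the hub, exactly one team has a positive value, and we make it the host. As no multiple of $N$ lies strictly between two consecutive integers,
\begin{equation}\label{sign}
x_i(t)\text{ and }x_i(t+1)\text{ are both nonnegative or both nonpositive.}
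\end{equation}

The venue of the hub's game in each round is still free. The \emph{status} of a team in a round is either home or away, and two rounds \emph{agree} if every team has the same status in both.

\begin{lemma}\label{agree}
For every $t$, the venues of the hub's games in $\Gamma_t$ and $\Gamma_{t+1}$ can be chosen so that these rounds agree.
\end{lemma}
\begin{proof}
Let $u$ and $v$ be the pivots of $\Gamma_t$ and $\Gamma_{t+1}$, which are distinct. By (\ref{sign}), every other team of $\mathbb{Z}_N$ keeps its status. In both rounds, the games without the hub have $(N-1)/2$ hosts. Hence the status of $v$ in $\Gamma_t$ equals that of $u$ in $\Gamma_{t+1}$. In both rounds, give this status to the pivot and the opposite status to the hub.
\end{proof}

\subsubsection{The blocks of the construction}
A bar over a round, or over a sequence of rounds, exchanges host and visitor in every game and keeps the order of the rounds. The schedule CONS($a$) is built by cutting the sequence $\Gamma_a,\dots,\Gamma_{a+N-1}$ into consecutive \emph{blocks} $B_1,\dots,B_q$, each of at least $2$ and at most $k$ rounds.
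\begin{itemize}
\item If $k\geq 3$, cut after every $k$-th round, so that $q=\lceil N/k\rceil$. If this leaves a single round at the end, move the last cut one round earlier.
\item If $k=2$, set aside the last three rounds $X,Y,Z$, and cut the others into $q=(N-3)/2$ pairs.
\end{itemize}
Using Lemma~\ref{agree}, make the last round of each block agree with the next round of the sequence, if there is one. If $k=2$, also make $Y$ agree with $Z$. These pairs of rounds are disjoint because each block has at least two rounds, so the choices do not conflict. In all remaining rounds the hub is the host. The schedule is
\[
B_1\,\ov{B_1}\;B_2\,\ov{B_2}\;\cdots\;B_q\,\ov{B_q},
\]
followed, if $k=2$, by the \emph{tail} $X\,Y\,\ov{Z}\;\ov{Y}\,Z\,\ov{X}$. The tail applies the order of days used in~\cite{zx} to the three rounds $X,Y,\ov{Z}$. Table~\ref{example} shows an example.

\begin{table}[ht]
\centering
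\begin{tabular}{c||rrr|rrr||rr|rr}
team & $\Gamma_0$ & $\Gamma_1$ & $\Gamma_2$ & $\ov{\Gamma_0}$ & $\ov{\Gamma_1}$ & $\ov{\Gamma_2}$ & $\Gamma_3$ & $\Gamma_4$ & $\ov{\Gamma_3}$ & $\ov{\Gamma_4}$\\
\hline
0 & @$h$ & 1 & 2 & $h$ & @1 & @2 & 3 & 4 & @3 & @4\\
1 & @4 & @0 & $h$ & 4 & 0 & @$h$ & 2 & 3 & @2 & @3\\
2 & @3 & @4 & @0 & 3 & 4 & 0 & @1 & @$h$ & 1 & $h$\\
3 & 2 & @$h$ & @4 & @2 & $h$ & 4 & @0 & @1 & 0 & 1\\
4 & 1 & 2 & 3 & @1 & @2 & @3 & $h$ & @0 & @$h$ & 0\\
$h$ & 0 & 3 & @1 & @0 & @3 & 1 & @4 & 2 & 4 & @2
\end{tabular}
\caption{The opponents in CONS($0$) for $n=6$ and $k=3$, where @ marks an away game}
\label{example}
\end{table}

\subsubsection{The feasibility of the construction}
\begin{theorem}\label{feasible}
For all even $n\geq 4$, all $k\geq 2$ and all $a$, the schedule \textup{CONS($a$)} is feasible.
\end{theorem}
\begin{proof}
Each round of a single round-robin is played once with a bar and once without, and the two copies are at least two days apart. So the schedule is a double round-robin that obeys the no-repeat rule.

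If $\ov{B_j}$ ends with $\ov{\Gamma_t}$ and the schedule continues, then the next day is $\Gamma_{t+1}$, which agrees with $\Gamma_t$. Every team therefore changes status at this point. Thus each run of home games or of away games lies within one $B_j\ov{B_j}$ or within the tail. In $B_j\ov{B_j}$, a team has opposite statuses on any two days that are $|B_j|$ apart, so a run has at most $|B_j|\leq k$ days. In the tail, every team changes status at $Y\,\ov{Z}$ and at $\ov{Y}\,Z$, so a run has at most two days.
\end{proof}

\section{Analyzing the Approximation Quality}\label{sec:analysis}
Let $\OPT$ be the minimum cost, that is, the minimum total distance, of a feasible schedule.

\subsection{Some Bounds}
The following bounds are known; see~\cite{wn} for (a) and (b), and~\cite{imm} for (c). We include their proofs.

\begin{lemma}\label{bounds}
\textup{(a)} $n\,d(T^*)\leq\OPT$; \quad \textup{(b)} $\Delta\leq (k/2)\,\OPT$; \quad \textup{(c)} $\Delta\leq (n/4)\,\OPT$.
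\end{lemma}
\begin{proof}
(a) Each team follows a closed walk through all vertices.

(b) Split the walk of team $i$ into trips from home to home. A trip visits at most $k$ opponents, and its length is at least $2d(i,j)$ for each such opponent $j$. So its length is at least $2/k$ times the sum of these distances $d(i,j)$. Hence team $i$ travels at least $(2/k)s(i)$. Now sum over $i$.

(c) Write $T^*=v_0v_1\cdots v_{n-1}$, with indices modulo $n$. Bounding each distance by the length of an arc of $T^*$ gives $\sum_i d(v_i,v_{i+j})\leq\min(j,n-j)\,d(T^*)$. Summing over $j=1,\dots,n-1$ gives $\Delta\leq (n^2/4)\,d(T^*)$. Now apply (a).
\end{proof}

Let $w(t)$ be the sum of $d(i,j)$ over the games $\{i,j\}$ of $\Gamma_t$ that avoid the hub. It depends only on $t$ modulo $N$. The choice of $h$ and the inequalities $d(i,j)\leq d(i,h)+d(h,j)$ give $n\,s(h)\leq\Delta\leq 2n\,s(h)$. Every pair of teams meets once in $N$ consecutive rounds, so
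\begin{equation}\label{average}
s(h)\leq\frac{\Delta}{n}
\qquad\text{and}\qquad
\frac1N\sum_{t=0}^{N-1}w(t)=\frac{\Delta/2-s(h)}{N}\leq\frac{\Delta}{2n}.
\end{equation}

\subsection{The Analysis}
\begin{theorem}\label{cost}
For metric TTP-$k$ with even $n\geq 4$ and $k\geq 2$, and any Hamiltonian cycle $T$, the algorithm returns a schedule of cost at most
\[
(6/n)\Delta+(2/k)\Delta+(1-1/k)\,n\,d(T).
\]
When $k\geq n/2$, the cost is also at most $(8/n)\Delta+(1-1/k)\,n\,d(T)$.
\end{theorem}
\begin{proof}
We bound the average cost of CONS($a$) over the $N$ values of $a$. Call each $B_j$, each $\ov{B_j}$ and each single day of the tail a \emph{piece}. The number $p$ of pieces is $2\lceil N/k\rceil$ if $k\geq 3$ and $n+2$ if $k=2$. In both cases $p\leq 2n/k+2$.

Send every team home between pieces, and send the visitor in each game of the hub home just before and just after that game. By the triangle inequality, these extra stops cannot lower the cost. The travel now has three parts.

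\medskip
\noindent\textbf{The games of the hub.} Each of the two games between $h$ and $i$ is a round trip of length $2d(h,i)$. By (\ref{average}), they cost $4s(h)\leq 4\Delta/n$ in total. Having paid for these round trips, we regard the hub and the pivot of each day as staying at home.

\medskip
\noindent\textbf{The ends of the pieces.} If a piece begins with $\Gamma_t$ or $\ov{\Gamma_t}$, then leaving home costs $w(t)$. If it ends with $\Gamma_t$ or $\ov{\Gamma_t}$, then returning home costs $w(t)$. At each of these $2p$ ends, $t-a$ does not depend on $a$, so $t$ runs through all residues modulo $N$ as $a$ does. By (\ref{average}), the ends cost at most $p\Delta/n$ on average.

\medskip
\noindent\textbf{The moves inside the pieces.} Let $\Gamma_t,\Gamma_{t+1}$ be consecutive rounds of a block $B$, and let $i\in\mathbb{Z}_N$. By (\ref{sign}), team $i$ stays at home for these two rounds in one of $B$ and $\ov{B}$, and moves from $t-i$ to $t+1-i$ in the other. This also holds when $i$ is the pivot of one of the rounds, since a pivot is paired with itself. Summed over $i$, these moves cost exactly $d(T')\leq d(T)$. The block has $|B|-1\leq(1-1/k)|B|$ pairs of consecutive rounds, so all blocks together contribute at most $(1-1/k)\,n\,d(T)$.

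\medskip
Therefore some value of $a$ gives a cost of at most
\[
(p+4)\Delta/n+(1-1/k)\,n\,d(T),
\]
and the first bound follows from $p\leq 2n/k+2$. If $k\geq n/2$ and $k\geq 3$, then $p\leq 4$, which gives the second bound. The only other case with $k\geq n/2$ is $n=4$, $k=2$. There $(8/n)\Delta=2\Delta$, which is the cost of making a separate round trip for every game and so bounds the cost of any schedule.
\end{proof}

The corresponding bounds in~\cite{zx} have $10/n$ in place of $6/n$ and $8/n$, so they follow as well.

\subsection{The Approximation Ratio}
We obtain $T$ from the algorithm of Christofides and Serdyukov.

\begin{lemma}[\cite{christofides,serdyukov}]\label{tsp}
In a complete graph on $n$ vertices with metric lengths, a Hamiltonian cycle $T$ with $d(T)\leq(3/2)\,d(T^*)$ can be found in $O(n^3)$ time.
\end{lemma}

\begin{theorem}
Metric TTP-$k$ with even $n\geq 4$ and $k\geq 2$ has a deterministic $4$-approximation algorithm that runs in $O(n^3)$ time. When $k\geq n/2$, the same algorithm has ratio $7/2$.
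\end{theorem}
\begin{proof}
After finding $T$, the algorithm builds and evaluates $N$ schedules in $O(n^2)$ time each. Its output is feasible by Theorem~\ref{feasible}. By Theorem~\ref{cost} and Lemmas~\ref{bounds} and~\ref{tsp}, the cost is at most
\[
(6/n)\Delta+(2/k)\Delta+n\,d(T)\leq\left(\tfrac32+1+\tfrac32\right)\OPT=4\cdot\OPT.
\]
When $k\geq n/2$, it is at most $(8/n)\Delta+n\,d(T)\leq\left(2+\tfrac32\right)\OPT=\tfrac72\cdot\OPT$.
\end{proof}

\section{Conclusion}\label{sec:conclusion}
Playing each block of rounds twice in succession gives a short proof of the theorem of Zhao and Xiao for metric TTP-$k$, with ratios $4$ and $7/2$ in place of $5$ and $4$. Their schedule has one feature that ours generally lacks: each of its halves is a single round-robin. Neither TTP-$k$ nor their theorem asks for this. We leave open whether an equally short argument gives ratio $4$ under that extra requirement.

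\end{document}
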